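\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\U}{\mathcal U}
\newcommand{\I}{\mathcal I}
\newcommand{\HH}{\mathcal H}
\newcommand{\D}{\mathcal D^f}
\newcommand{\Sp}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\cadlag}{c\`adl\`ag}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{A Short Existence Proof for Finite Horizon Optimal Switching with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
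\maketitle

\begin{abstract}
We give a short proof of Perninge's theorem that the finite horizon switching problem with a history-dependent reward has an optimal control, given by hitting times of a unique family of interconnected Snell envelopes. The hypotheses are the original ones, slightly weakened: a quasi-left continuous filtration, a right-continuous $L^2$-bounded reward, regular non-negative costs without free loops, no gain from switching at the horizon, and two regularity conditions on conditional rewards. We define the family directly as the value of the problem and obtain its regularity from two estimates in expectation, without Picard iteration. Our $L^2$ estimates for the family are at stopping times, whereas the original statement has them for running suprema. We prove the latter when the reward has a bounded moment of order above two, and show that they can fail under the original hypotheses alone.
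\end{abstract}

\section{Introduction}
In an optimal switching problem a controller moves a system between finitely many modes, $\I=\{1,\ldots,m\}$, and pays for each move. A control $u=(\tau_1,\ldots,\tau_N;\beta_1,\ldots,\beta_N)$ lists the times of the moves and the modes entered. It is judged by
\[
J(u)=\E\Big[\Psi(u)-\sum_{j=1}^N c_{\beta_{j-1},\beta_j}(\tau_j)\Big].
\]
In the classical problem the reward $\Psi(u)$ accrues at a rate that depends on the control only through the current mode. In the problem \emph{with memory}, $\Psi$ is a random function of the whole sequence $u$. This happens, for instance, when the control acts on a stochastic delay differential equation (SDDE).

The classical problem became well known through the work of Brennan and Schwartz~\cite{BS}. Outside the Markovian setting it was solved for two modes in~\cite{HJ}, and for $m$ modes by Djehiche, Hamad\`ene and Popier~\cite{DHP}. Their method combines a verification theorem for a system of Snell envelopes with a Picard iteration in the number of permitted switches (see also~\cite{CL}). It was adapted to impulse control in~\cite{DHH} and to signed costs in~\cite{Mar}. Perninge~\cite{P} carried it over to the problem with memory. There the system, called a \emph{verification family}, has one member for each past of the control. The later extensions to impulse control of functional equations~\cite{P2,JP} keep the same scheme.

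Here we give a simpler proof of the main result of~\cite{P}, which consists of Theorem~3.2 and Proposition~4.5 there. Under Assumptions~\ref{ass:basic} and~\ref{ass:reg} below, which follow from those of~\cite{P}, a verification family exists, is unique, and yields an optimal control (Theorems~\ref{thm:ver} and~\ref{thm:main}).

We define the family at the outset as the value of the problem after an arbitrary random past. The recursion is then elementary, and the only real issue is the path regularity of the obstacle. This regularity survives limits in the norm $\sup_\sigma\E|X_\sigma|$, where $\sigma$ runs over finitely valued stopping times, so two short estimates in expectation establish it. Several parts of the earlier proof are no longer needed: the Picard iteration, the solution of the problems with at most $k$ switches, the pathwise convergence estimates, and the passages to the limit in Snell envelopes. Beyond basic facts on stochastic processes, we quote only the classical theorem on optimal stopping of a single process.

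The use of value families indexed by stopping times comes from El Karoui~\cite{EK}. The closest precedent for our route is the work of Kobylanski, Quenez and Rouy-Mironescu~\cite{KQR}, who use such families to reduce a problem with a fixed number of stopping times to single stopping problems. The norm above is the usual one for processes of class~(D)~\cite[Ch.~VI]{DM}. The telescoping in Section~\ref{sec:ver} follows~\cite{DHP}. Dyadic rounding of the past and truncation of a good control are taken from~\cite{P}. Consistent families indexed by random pasts appear in~\cite{P2}, where regularity of the truncated values at random pasts is a hypothesis.

Our statement is weaker than that of~\cite{P} in one respect, and necessarily so. We bound the family in $L^2$ at stopping times, while~\cite{P} asserts an $L^2$ bound for its running supremum. That assertion can fail under the hypotheses of~\cite{P} (Proposition~\ref{prop:ex}). It holds in $L^p$ for $p<2$, and in $L^2$ if the reward has a bounded moment of some order above two. Uniqueness and the optimal control are not affected.

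Section~\ref{sec:prel} contains the notation and the hypotheses. The verification theorem is proved in Section~\ref{sec:ver}, and the family is constructed in Section~\ref{sec:exist}. Section~\ref{sec:mom}, which the main proof does not use, deals with running suprema.

\section{Preliminaries}\label{sec:prel}
Fix a horizon $T<\infty$, a number of modes $m\ge2$ and an initial mode $b_0$. The filtration $(\F_t)_{0\le t\le T}$ satisfies the usual conditions and is quasi-left continuous, that is, $\F_\gamma=\F_{\gamma-}$ for predictable $\gamma$. We put $\F_\infty:=\F_T$. Relations between random variables hold almost surely. Our notation is as follows.
\begin{itemize}
\item $\T$ is the set of $[0,T]$-valued stopping times, and $\T_\sigma:=\{\tau\in\T:\tau\ge\sigma\}$. A random object is \emph{simple} if it takes finitely many values. We write $\tau^l$ for $\tau$ rounded up to the grid $2^{-l}T\mathbb Z$.
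\item A process is \emph{regular} if it is adapted, \cadlag{} and quasi-left continuous. The last property means that $X_{\gamma_k}\to X_\gamma$ whenever $\gamma_k\uparrow\gamma$ in $\T$, or equivalently that $X$ does not jump at predictable times~\cite[I.2.26]{JS}. In our filtration every \cadlag{} martingale is regular.
\item For an adapted process $X$ we put $\|X\|_p:=\sup\{\E[|X_\sigma|^p]^{1/p}:\sigma\in\T\text{ simple}\}$. This does not change under modification. The space $\Sp^p$ consists of the adapted \cadlag{} processes for which the stronger norm $\E[\sup_s|X_s|^p]^{1/p}$ is finite.
\item A \emph{control} from mode $\beta_0$ is a sequence $u=(\tau_j,\beta_j)_{j\ge1}$. The $\tau_j$ are non-decreasing stopping times with values in $[0,T]\cup\{\infty\}$ and $\lim_j\tau_j\ge T$, and $\beta_j\ne\beta_{j-1}$ is an $\F_{\tau_j}$-measurable mode. We identify $u$ with its first $N:=\#\{j:\tau_j\le T\}$ terms. The controls from $b_0$ form the set $\U$. Replacing every $\tau_j$ by $\tau_j\vee\sigma$ gives the control $u\vee\sigma$.
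\item A \emph{history} is a control $v=(\eta_1,\ldots,\eta_n;b_1,\ldots,b_n)\in\U$ of deterministic finite length $n\ge0$. The symbols $\eta_n$ and $b_n$ denote the last time and mode of the history at hand, with $\eta_0:=0$. We write $\HH$ for the set of histories, $\HH^0$ for those with deterministic modes, and $\D$ for the deterministic ones. Rounding all the times of $v$ gives $v^l$.
\item Concatenation is denoted by $\circ$. For $b\ne b_n$, the history $v\circ(\tau,b)$ is $v$ followed by $(\tau\vee\eta_n,b)$. We also set $v\circ(\tau,b_n):=v$.
\end{itemize}
Let $X$ be adapted and \cadlag. By Fatou's lemma the supremum defining $\|X\|_p$ may be taken over all of $\T$. Stopping at the first grid point where $|X|>\lambda$ and refining the grid gives
\begin{equation}\label{eq:max}
\lambda^p\,\Prob\big[\sup\nolimits_s|X_s|>\lambda\big]\le\|X\|_p^p .
\end{equation}

\begin{lem}\label{lem:closed}
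If $X$ is adapted, each $X^k$ has a regular modification, and $\|X-X^k\|_1\to0$, then $X$ has a regular modification.
\end{lem}
\begin{proof}
By \eqref{eq:max} the regular modifications are Cauchy in probability for the uniform norm. A subsequence therefore converges uniformly, almost surely. Its limit is regular and is a modification of $X$.
\end{proof}

\subsection{Problem formulation}
The reward $\Psi$ is a real function of $\omega$ and of a finite or infinite sequence of times and modes, jointly measurable for $\F_T$ and the Borel sets. For a history $v$ and a control $u$ from $b_n$ with $\tau_1\ge\eta_n$, put
\[
C(u):=\sum_{j=1}^Nc_{\beta_{j-1},\beta_j}(\tau_j),\qquad R(v,u):=\Psi(v\circ u)-C(u).
\]
Thus $J(u)=\E[R(\emptyset,u)]$. Expectations and conditional expectations of $R$ may equal $-\infty$.

\begin{ass}\label{ass:basic}
\begin{enumerate}[(i)]
\item Almost surely $\Psi$ is right-continuous in the intervention times, and $K:=\sup_{u\in\U}\E[\Psi(u)^2]^{1/2}<\infty$.
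\item $\Psi(d)\ge\Psi(d\circ(T,b))-c_{b_n,b}(T)$ for all $d\in\D$ and $b\ne b_n$.
\item The costs $c_{b,b'}$ are non-negative regular processes in $\Sp^2$. There is a $\kappa>0$ such that $\sum_{j=1}^kc_{i_{j-1},i_j}(t_j)\ge\kappa$ for every loop of modes $i_0,i_1,\ldots,i_k=i_0$ and all $t_1\le\dots\le t_k$ in $[0,T]$.
\end{enumerate}
\end{ass}
By right-continuity, the inequalities in (ii) and (iii) hold for all times at once outside a single null set, so we may use them at random times. Any $m$ consecutive switches contain a loop, and hence
\begin{equation}\label{eq:loop}
C(u)\ge\kappa\lfloor N/m\rfloor .
\end{equation}
In particular $R(v,u)=-\infty$ on $\{N=\infty\}$. Together with (ii), this shows that
\begin{equation}\label{eq:T}
\text{deleting from $u$ its interventions at time $T$ does not decrease $R(v,u)$.}
\end{equation}

\noindent\textbf{Problem 1.} Find a control that maximizes $J$ over $\U$.

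\subsection{The Snell envelope}
We use the classical optimal stopping theorem in the following form; see~\cite[Ch.~II]{EK} and~\cite{KQ}.

\begin{thm}\label{thm:snell}
Let $U$ be adapted and \cadlag, with $\|U\|_2<\infty$. There is a \cadlag{} supermartingale $S$, the Snell envelope of $U$, such that for every $\sigma\in\T$,
\[
S_\sigma=\esssup_{\tau\in\T_\sigma}\E[U_\tau|\F_\sigma],\qquad \E[S_\sigma]=\sup_{\tau\in\T_\sigma}\E[U_\tau].
\]
If $\limsup_kU_{\gamma_k}\le U_\gamma$ whenever $\gamma_k\uparrow\gamma$ in $\T_\sigma$, then both suprema are attained at $\inf\{s\ge\sigma:S_s=U_s\}$.
\end{thm}

\subsection{Additional assumptions on regularity}
For a history $v$ and a control $u$ from $b_n$, let $V^{v,u}_s:=\E[R(v,u\vee s\vee\eta_n)|\F_s]$. We read $(x-y)^+$ as $0$ when $x=-\infty$.

\begin{ass}\label{ass:reg}
In both conditions the controls start from mode $b$.
\begin{enumerate}[(i)]
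\item For each $v\in\HH^0$ and $b\in\I$ there is a sequence $\delta_l\to0$ with the following two properties. For every $l$ and every control $u$ there is a control $\hat u$ such that
\begin{equation}\label{eq:A1}
\E\Big[\sup_s\big|\big(V_s^{v\circ(s,b),u}-V_s^{v^l\circ(s,b),\hat u}\big)^+\big|^2\Big]\le\delta_l .
\end{equation}
For every $l$ and every control $u$ with $\tau_1\ge\eta_n^l$,
\begin{equation}\label{eq:A2}
\E\Big[\sup_s\big|\big(V_s^{v^l\circ(s,b),u}-V_s^{v\circ(s,b),u}\big)^+\big|^2\Big]\le\delta_l .
\end{equation}
\item For all $d\in\D$, $b\ne b_n$ and $k\ge0$, the process $s\mapsto\esssup_{u:\,N\le k}V_s^{d\circ(s,b),u}$ has a regular modification.
\end{enumerate}
\end{ass}

\begin{rem}\label{rem:ass}
These are Assumptions~2.2 and~2.5 of~\cite{P}. The cases $b=b_n$ and $b\ne b_n$ of \eqref{eq:A1} and \eqref{eq:A2} are the two terms in each display there.\footnote{The plus sign between the two terms is missing from the second display in~\cite{P}. They are used and verified separately in that paper.} We have dropped three requirements: strict inequality in Assumption~\ref{ass:basic}(ii), membership of $\Sp^2$ in Assumption~\ref{ass:reg}(ii), and the bound
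\begin{equation}\label{eq:extra}
\sup_u\E\Big[\sup_{s\ge\eta_n}\Psi\big(d\circ(s,b)\circ(u\vee s)\big)^2\Big]<\infty\qquad(d\in\D,\ b\ne b_n).
\end{equation}
\end{rem}

\section{A verification theorem}\label{sec:ver}
Let $(Y^v)_{v\in\HH}$ be a family of adapted processes. For $v\in\HH^0$ and $b\in\I$ we write $Y^{v,b}_s:=Y_s^{v\circ(s,b)}$, and we choose a \cadlag{} modification when there is one. The \emph{obstacle} $U^v$ is defined for $s\ge\eta_n$ by
\begin{equation}\label{eq:obst}
O^v_s:=\max_{b\ne b_n}\big\{Y^{v,b}_s-c_{b_n,b}(s)\big\},\qquad U^v_s:=\one_{\{s<T\}}O^v_s+\one_{\{s=T\}}\Psi(v),
\end{equation}
and is zero before $\eta_n$. If the modes of $v$ are random, we apply \eqref{eq:obst} on each of the finitely many $\F_{\eta_n}$-sets where they are constant, with the modes frozen at their values on that set.

\begin{defn}\label{def:vf}
A \emph{verification family} is a family $(Y^v)_{v\in\HH}$ of \cadlag{} supermartingales that is \emph{consistent}, meaning that $Y^v_s=Y^w_s$ on every $A\in\F_s$ on which $v=w$, and has the following properties.
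\begin{enumerate}[a)]
\item For all $v\in\HH$ and $\sigma\in\T$,
\begin{equation}\label{eq:rec}
Y^v_\sigma=\esssup_{\tau\in\T_{\sigma\vee\eta_n}}\E[U^v_\tau|\F_\sigma].
\end{equation}
\item $\sup_{v\in\HH}\|Y^v\|_2<\infty$.
\item $\|Y^{v^l,b}-Y^{v,b}\|_2\to0$ as $l\to\infty$, for all $v\in\HH^0$ and $b\in\I$.
\item For $v\in\HH^0$ and $b\ne b_n$, the process $Y^{v,b}$ is regular, and $Y^{v,b}_\tau=Y_\tau^{v\circ(\tau,b)}$ for all $\tau\in\T_{\eta_n}$.
\end{enumerate}
\end{defn}

In~\cite[Definition~3.1]{P}, the recursion and the regularity are required only for deterministic histories, and b)--d) are stated in $\Sp^2$. Part (iii) of the next theorem is worded so as to cover those families as well.

\begin{thm}\label{thm:ver}
Let Assumption~\ref{ass:basic} hold and let $(Y^v)$ be a verification family.
\begin{enumerate}[(i)]
\item $\E[Y^\emptyset_0]=\sup_{u\in\U}J(u)$.
\item Starting from $v_0:=\emptyset$ and $\tau_0^*:=0$, put
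\[
\tau^*_j:=\inf\{s\ge\tau^*_{j-1}:Y^{v_{j-1}}_s=O^{v_{j-1}}_s\}\wedge T,\qquad v_j:=v_{j-1}\circ(\tau_j^*,\beta_j^*),
\]
where $\beta^*_j$ is any $\F_{\tau^*_j}$-measurable mode attaining the maximum in $O^{v_{j-1}}_{\tau^*_j}$. Then $N^*:=\#\{j\ge1:\tau_j^*<T\}$ is finite, and $u^*:=(\tau^*_j,\beta^*_j)_{1\le j\le N^*}$ solves Problem~1.
\item The verification family is unique. More generally, let $(Z^d)_{d\in\D}$ be adapted \cadlag{} processes such that the $Z^{d,b}$ have \cadlag{} modifications and \eqref{eq:rec} holds for deterministic $v$ and $\sigma$. Suppose that the variables $Z^v_\sigma:=\sum_d\one_{\{v=d\}}Z^d_\sigma$, for simple $v$ and simple $\sigma\ge\eta_n$, are bounded in $L^2$. Then $Z^d=Y^d$ for every $d\in\D$.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Step 1: telescoping.} Fix $d\in\D$ and $s\in[\eta_n,T]$, and put $(\tau_0,\beta_0):=(s,b_n)$. A \emph{chain} consists of times $\tau_0\le\tau_1\le\cdots$ in $\T$ and $\F_{\tau_j}$-measurable modes $\beta_j\ne\beta_{j-1}$. Given a chain, let $v_j:=d\circ(\tau_1,\beta_1)\circ\dots\circ(\tau_j,\beta_j)$, $N:=\#\{j\ge1:\tau_j<T\}$ and $u:=(\tau_j,\beta_j)_{1\le j\le N}$. Set
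\[
G_j:=\one_{\{N<j\}}\Psi(v_N)+\one_{\{N\ge j\}}Y^{v_j}_{\tau_j}-\sum_{i=1}^{j\wedge N}c_{\beta_{i-1},\beta_i}(\tau_i).
\]
Then $G_0=Y^d_s$. By d) and consistency,
\[
G_{j+1}-G_j\le\one_{\{N\ge j\}}\big(U^{v_j}_{\tau_{j+1}}-Y^{v_j}_{\tau_j}\big),
\]
with equality if $\beta_{j+1}$ attains the maximum in \eqref{eq:obst}. So $G$ is an $(\F_{\tau_j})$-supermartingale by a).

The first two terms of $G_j$ are bounded in $L^2$, and the sum increases to $C(u)$. Hence $\inf_j\E[G_j]>-\infty$ if and only if $\E[C(u)]<\infty$. In that case $N<\infty$ by \eqref{eq:loop}, and $G_j\to R(d,u)$ in $L^1$. This gives
\begin{equation}\label{eq:tel}
Y^d_s\ge\E[R(d,u)|\F_s],\qquad \E[Y^d_s-R(d,u)]=\sum_{j\ge0}\E[G_j-G_{j+1}].
\end{equation}

\textbf{Step 2: optimality.} Take $d=\emptyset$ and $s=0$. If $u\in\U$ has $J(u)>-\infty$, then \eqref{eq:T} and \eqref{eq:tel}, applied to the chain $(\tau_j\wedge T,\beta_j)$, give $J(u)\le\E[Y^\emptyset_0]$.

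Each obstacle $U^v$ is \cadlag{} with $\|U^v\|_2<\infty$, by b) and d). By a), $Y^v$ agrees with its Snell envelope on $[\eta_n,T]$. Also $Y^w_T=\Psi(w)$ for all $w$, so $O^v_T\le\Psi(v)$ by Assumption~\ref{ass:basic}(ii). If $\gamma_k\uparrow\gamma$ in $\T_{\eta_n}$, then $O^v_{\gamma_k}\to O^v_\gamma$, and therefore $\limsup_kU^v_{\gamma_k}\le U^v_\gamma$. Theorem~\ref{thm:snell} now shows that $G$ is a martingale along the chain $(\tau^*_j,\beta^*_j)$. By Step~1, $N^*<\infty$ and $J(u^*)=\E[Y^\emptyset_0]$. This proves (i) and (ii).

\textbf{Step 3: uniqueness.} Fix $d$ and $s\ge\eta_n$. Along a chain of simple times every $v_j$ is simple, so Step~1 applies to $Z$ as well as to $Y$. Given $\varepsilon>0$, we choose such a chain so that the sequence $G$ formed from $Z$ satisfies $\E[G_j-G_{j+1}]\le\varepsilon2^{-j-1}$. To do so, work on each of the finitely many sets where $v_j$ is constant. Take a $\tau$ that is nearly optimal in expectation in \eqref{eq:rec}, put $\tau_{j+1}:=\tau^l$ with $l$ large, and let $\beta_{j+1}$ be a maximizer. The loss from rounding tends to zero because the obstacle is right-continuous and bounded in $L^2$ at stopping times.

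For this chain $\E[C(u)]<\infty$. By \eqref{eq:tel}, the variable $\xi:=\E[R(d,u)|\F_s]$ satisfies $\xi\le Y^d_s$, $\xi\le Z^d_s$ and $\E[Z^d_s-\xi]\le\varepsilon$. Thus $\E[(Z^d_s-Y^d_s)^+]\le\varepsilon$. Letting $\varepsilon\to0$ and exchanging $Y$ and $Z$, we get $Z^d=Y^d$ on $[\eta_n,T]$ for every $d$. The obstacles then coincide, and \eqref{eq:rec} gives equality on $[0,T]$.

If $Z$ is itself a verification family, consistency gives $Z^{v^l}=Y^{v^l}$ on $[\eta^l_n,T]$. By c) and right-continuity, $Z^v=Y^v$ on $[\eta_n,T]$ for $v\in\HH^0$, and by consistency for all $v\in\HH$. Again the obstacles coincide, and \eqref{eq:rec} finishes the proof.
\end{proof}

A verification family in the sense of~\cite{P} satisfies the hypotheses of (iii). The argument of the last paragraph then identifies it with $Y$ after the last time of any random history, so it defines the same control $u^*$.

\section{Existence}\label{sec:exist}
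Assumptions~\ref{ass:basic} and~\ref{ass:reg} are in force throughout this section. For $v\in\HH$ and $\sigma\in\T$, let $\U^v_\sigma$ be the set of controls from $b_n$ with $\tau_1\ge\sigma\vee\eta_n$. Our candidate is the value of the problem,
\[
W^v(\sigma):=\esssup_{u\in\U^v_\sigma}\E[R(v,u)|\F_\sigma].
\]
We write $W^v_k(\sigma)$ for the same supremum over controls with $N\le k$. The first lemma collects the standard consequences of pasting controls.

\begin{lem}\label{lem:paste}
Let $v,w\in\HH$ and $\sigma,\rho\in\T$.
\begin{enumerate}[(i)]
\item There are $u_1=\emptyset,u_2,\ldots$ in $\U^v_\sigma$ with $\E[R(v,u_i)|\F_\sigma]\uparrow W^v(\sigma)$. Moreover $\E[W^v(\sigma)^2]\le2K^2$. If $\rho\ge\sigma$, then $\E[W^v(\rho)|\F_\sigma]\le W^v(\sigma)$, with equality for $\rho=\sigma\vee\eta_n$.
\item If $v=w$ and $\sigma=\rho$ on $A\in\F_\sigma\cap\F_\rho$, then $W^v(\sigma)=W^w(\rho)$ on $A$. The same holds for $W_k$.
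\item For $\tau\in\T_{\sigma\vee\eta_n}$ and $\F_\tau$-measurable $\beta\ne b_n$, put
\[
Q(\tau,\beta):=\one_{\{\tau<T\}}\big\{W^{v\circ(\tau,\beta)}(\tau)-c_{b_n,\beta}(\tau)\big\}+\one_{\{\tau=T\}}\Psi(v).
\]
Then $W^v(\sigma)=\esssup_{(\tau,\beta)}\E[Q(\tau,\beta)|\F_\sigma]$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Using one member of $\U^v_\sigma$ on an $\F_\sigma$-set and another on its complement gives a member of $\U^v_\sigma$. The conditional expectations are therefore directed upwards, which yields the sequence. We have
\[
\E[\Psi(v)|\F_\sigma]\le W^v(\sigma)\le\liminf_i\E[|\Psi(v\circ u_i)|\,|\F_\sigma].
\]
By Jensen's inequality and Fatou's lemma, the positive and negative parts of $W^v(\sigma)$ each have second moment at most $K^2$. Monotone convergence shows that $\E[W^v(\rho)|\F_\sigma]$ is the essential supremum of $\E[R(v,u)|\F_\sigma]$ over $\U^v_\rho$. This set is contained in $\U^v_\sigma$, and equals it when $\rho=\sigma\vee\eta_n$.

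(ii) Given $u\in\U^v_\sigma$, use $u$ on $A$ and the empty control elsewhere. The result lies in $\U^w_\rho$, has no more switches than $u$, and has the same conditional reward on $A$. Now exchange the roles of $(v,\sigma)$ and $(w,\rho)$.

(iii) At time $\tau$ one may do nothing, or switch to $\beta$ and continue with any control. Hence $Q(\tau,\beta)\le W^v(\tau)$, and (i) gives ``$\ge$''. Conversely, let $u\in\U^v_\sigma$, put $(\tau,\beta):=(\tau_1\wedge T,\beta_1)$, and let $u'$ be $u$ without its first term. On $\{\tau<T\}$ we have $R(v,u)=R(v\circ(\tau,\beta),u')-c_{b_n,\beta}(\tau)$. On $\{\tau=T\}$ we have $R(v,u)\le\Psi(v)$ by \eqref{eq:T}. So $\E[R(v,u)|\F_\tau]\le Q(\tau,\beta)$.
\end{proof}

For $v\in\HH^0$ and $b\in\I$, define the processes
\[
X^{v,b}_s:=W^{v\circ(s,b)}(s),\qquad X^{v,b,k}_s:=W_k^{v\circ(s,b)}(s).
\]
By Lemma~\ref{lem:paste}(ii), these identities remain true when $s$ is replaced by a simple stopping time. In particular $\|X^{v,b}\|_2^2\le2K^2$. Here are the two estimates on which the proof rests.

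\begin{lem}\label{lem:est}
For $v\in\HH^0$, $b\in\I$ and $k\ge1$,
\begin{align}
\|X^{v,b}-X^{v,b,mk}\|_1&\le2K\sqrt{2K/(\kappa k)},\label{eq:trunc}\\
\|X^{v,b}-X^{v^l,b}\|_2^2&\le2\delta_l .\label{eq:round}
\end{align}
\end{lem}
\begin{proof}
Fix a simple $\sigma$, put $w:=v\circ(\sigma,b)$, and let $u$ run through the sequence that Lemma~\ref{lem:paste}(i) provides for $W^w(\sigma)=X^{v,b}_\sigma$.

Since $u$ does at least as well as the empty control, $\E[C(u)]\le2K$. By \eqref{eq:loop}, $\Prob[N>mk]\le2K/(\kappa k)$. If $u'$ consists of the first $mk$ switches of $u$, then
\[
\E[R(w,u)-R(w,u')]\le\E\big[\one_{\{N>mk\}}\big(\Psi(w\circ u)-\Psi(w\circ u')\big)\big]\le2K\sqrt{2K/(\kappa k)}.
\]
As $\E[R(w,u')]\le\E[X^{v,b,mk}_\sigma]$ and $X^{v,b,mk}_\sigma\le X^{v,b}_\sigma$, this proves \eqref{eq:trunc}.

Next evaluate the two processes in \eqref{eq:A1} at $s=\sigma$. The first equals $\E[R(w,u)|\F_\sigma]$, and the second is at most $X^{v^l,b}_\sigma$. By monotone convergence, $(X^{v,b}_\sigma-X^{v^l,b}_\sigma)^+$ has second moment at most $\delta_l$. The controls in a maximizing sequence for $X^{v^l,b}_\sigma$ have $\tau_1\ge\eta^l_n$, so \eqref{eq:A2} bounds the negative part in the same way.
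\end{proof}

\begin{prop}\label{prop:reg}
Let $v\in\HH^0$ and $b\ne b_n$. Then $X^{v,b}$ has a regular modification, and this modification satisfies $X^{v,b}_\tau=W^{v\circ(\tau,b)}(\tau)$ for every $\tau\in\T_{\eta_n}$.
\end{prop}
\begin{proof}
If $v$ is deterministic, then $X^{v,b,k}$ is the process in Assumption~\ref{ass:reg}(ii). So $X^{v,b}$ has a regular modification by \eqref{eq:trunc} and Lemma~\ref{lem:closed}.

If $v$ is simple, let $d$ run over its values and let $t_d$ be the last time of $d$. Lemma~\ref{lem:paste}(i) and (ii) give
\[
X^{v,b}_s=\E\Big[\sum_d\one_{\{v=d\}}X^{d,b}_{s\vee t_d}\Big|\F_s\Big]
=\E\Big[\sum_d\one_{\{v=d\}}X^{d,b}_{t_d}\Big|\F_s\Big]+\sum_d\one_{\{v=d\}}\big(X^{d,b}_{s\vee t_d}-X^{d,b}_{t_d}\big),
\]
because $\{v=d\}\in\F_{t_d}$. This is a martingale plus finitely many regular processes. For general $v$, each $v^l$ is simple, so \eqref{eq:round} and Lemma~\ref{lem:closed} provide the regular modification.

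Now let $\tau\in\T_{\eta_n}$ and $w:=v\circ(\tau,b)$. Since $\tau^l$ is simple and is the last time of $w^l=v^l\circ(\tau^l,b)$,
\[
\E\big[X^{v^l,b}_{\tau^l}\big]=\E\big[W^{w^l}(\tau^l)\big]=\E\big[W^{w^l}(0)\big].
\]
The left side tends to $\E[X^{v,b}_\tau]$, by \eqref{eq:round}, right-continuity and the $L^2$ bound. The right side tends to $\E[W^w(0)]=\E[W^w(\tau)]$, by \eqref{eq:round} for the history $w$ and its own last mode. Thus $\Delta(\tau):=X^{v,b}_\tau-W^{v\circ(\tau,b)}(\tau)$ has mean zero for every $\tau\in\T_{\eta_n}$. For $A\in\F_\tau$, Lemma~\ref{lem:paste}(ii) and $\Delta(T)=0$ give $\Delta(\tau\one_A+T\one_{A^c})=\one_A\Delta(\tau)$. Hence $\E[\one_A\Delta(\tau)]=0$ for all such $A$, and $\Delta(\tau)=0$.
\end{proof}

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:basic} and~\ref{ass:reg} there is exactly one verification family. It satisfies $Y^v_\sigma=W^v(\sigma)$ for all $v\in\HH$ and $\sigma\in\T$, and the control $u^*$ of Theorem~\ref{thm:ver} solves Problem~1.
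\end{thm}
\begin{proof}
Form $U^v$ as in \eqref{eq:obst} from the regular processes of Proposition~\ref{prop:reg}. It is \cadlag, and $\|U^v\|_2<\infty$. By that proposition and Lemma~\ref{lem:paste}(ii), $U^v_\tau$ is the maximum over $\beta$ of $Q(\tau,\beta)$. So Lemma~\ref{lem:paste}(iii) says that $W^v(\sigma)$ equals the right side of \eqref{eq:rec}. In particular $W^v(\sigma)=S_\sigma$ for $\sigma\ge\eta_n$, where $S$ is the Snell envelope of $U^v$. The \cadlag{} process
\[
Y^v_s:=\E[S_{\eta_n}|\F_s]+S_{s\vee\eta_n}-S_{\eta_n}
\]
then satisfies $Y^v_\sigma=\E[S_{\sigma\vee\eta_n}|\F_\sigma]=W^v(\sigma)$ for all $\sigma\in\T$. Hence $Y^{v,b}=X^{v,b}$, and a) holds. Lemma~\ref{lem:paste} gives the supermartingale property, consistency and b). Property c) is \eqref{eq:round}, and d) is Proposition~\ref{prop:reg}. Theorem~\ref{thm:ver} gives the rest.
\end{proof}

\section{Bounds on the running supremum}\label{sec:mom}
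It remains to compare the norm in Definition~\ref{def:vf} with the $\Sp^2$ norm used in~\cite{P}.

\subsection{Higher moments and controlled SDDEs}
\begin{prop}\label{prop:Sp}
Let Assumptions~\ref{ass:basic} and~\ref{ass:reg} hold and let $1\le p<2$. Then the processes $Y^v$ and $Y^{v,b}$ are uniformly bounded in $\Sp^p$, and the convergence in c) holds in $\Sp^p$. The same is true for $p=2$ if $\sup_{u\in\U}\E[|\Psi(u)|^r]<\infty$ for some $r>2$.
\end{prop}
\begin{proof}
Integrating \eqref{eq:max} gives $\E[\sup_s|X_s|^p]\le\frac{q}{q-p}\|X\|_q^p$ for $p<q$. Taking $q=2$ proves the first claim. Under the extra condition, the proof of Lemma~\ref{lem:paste}(i) bounds $\|Y^v\|_r$ and $\|Y^{v,b}\|_r$ uniformly. By H\"older's inequality, c) then holds in $\|\cdot\|_q$ for $2<q<r$, and we may take $p=2$.
\end{proof}

In the SDDE model of~\cite[Section~5]{P}, the rewards grow like $|x|^q$ and the moment estimate for the state is of order $4q$, uniformly in the control. This is the case $r=4$, so the $\Sp^2$ statements are retained in that application. We do not revisit the verification of the hypotheses for that model.

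\subsection{A counterexample}
\begin{prop}\label{prop:ex}
There is a problem that satisfies Assumptions~\ref{ass:basic} and~\ref{ass:reg} and the three further requirements in Remark~\ref{rem:ass}, and for which $Y^\emptyset\notin\Sp^2$.
\end{prop}
By Theorem~\ref{thm:ver}(iii), this problem has no verification family that is bounded in $\Sp^2$. The step that fails in~\cite[Proposition~4.1]{P} is the passage from Doob's inequality for each control to the same inequality for the supremum over controls.

\begin{proof}
Let $T=1$, let $\zeta$ be uniform on $(0,1)$, and take the completed filtration generated by $\one_{\{\zeta\le s\}}$. It satisfies the usual conditions and is quasi-left continuous, and $\zeta$ is totally inaccessible~\cite{Del}. Take three modes and all costs equal to $1$. Put $a_j:=1-4^{-j}$. Let $g_j$ be $1$ on $[0,a_{j-1}]$, $0$ on $[a_j,1]$ and linear in between. For a sequence with times $t_j$, let $\nu$ be the index of its first return to $b_0$, and set
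\[
\Psi:=2^\nu g_\nu(t_\nu)\one_{\{\zeta>a_\nu\}},
\]
with $\Psi:=0$ if there is no return.

\emph{Assumption~\ref{ass:basic}.} Since $\{\zeta>s\}$ is an atom of $\F_s$, every control follows a deterministic plan strictly before $\zeta$. Only this part affects $\Psi$, so $\E[\Psi(u)^2]\le\sup_j4^j\,\Prob[\zeta>a_j]=1$. As $\Psi$ is non-negative and non-increasing in the times, \eqref{eq:extra} follows. A switch at $T$ does not change $\Psi$, so (ii) holds strictly. The other conditions are clear.

\emph{Assumption~\ref{ass:reg}(i).} Take $\hat u=u$, and choose constants $t_j\in[0,1]$ with $\eta_j\wedge\zeta=t_j\wedge\zeta$. The two sequences being compared have the same modes and costs. Their $\nu$-th times are $x\vee\eta_j$ and $x\vee\eta_j^l$ for some $x$, where $j=\nu\wedge n$. Both values of $\Psi$ vanish unless $\eta_j=t_j<1$. They therefore differ by at most
\[
\max_{j\le n:\,t_j<1}\ \sup_k\,2^k\big(g_k(t_j)-g_k(t_j^l)\big).
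\]
This constant tends to zero, because all but finitely many $g_k$ equal $1$ on a fixed neighbourhood of any $t<1$.

\emph{Assumption~\ref{ass:reg}(ii).} If $d\circ(s,b)$ has already returned to $b_0$, further switches are useless. The process is then the martingale $\Prob[\zeta>a_\nu|\F_s]$ times a continuous function. Otherwise it vanishes on $\{\zeta\le s\}$. On $\{\zeta>s\}$, the cheapest plan that returns at time $r$ with its $j$-th switch makes all $j$ switches at $r$, and only if $\zeta>r$. So the process is $0$ for $k=0$, and for $k\ge1$ it is
\[
\frac{\one_{\{\zeta>s\}}}{1-s}\,\max_{1\le j\le k}\ \max_{s\vee\eta_n\le r\le1}\Big(2^{-(n+1+j)}g_{n+1+j}(r)-j(1-r)\Big)^+ .
\]
The maximum is continuous in $s$ and vanishes near $1$. In all cases the process is bounded and regular.

\emph{The running supremum.} On $\{\zeta>a_{j-1}\}$ one may make $j\ge2$ switches at time $a_{j-1}$, returning to $b_0$ only with the last. Hence $Y^\emptyset_{a_{j-1}}\ge2^{j-2}-j$ on this set. Since $\Prob[a_{j-1}<\zeta\le a_j]=3\cdot4^{-j}$,
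\[
\E\big[\sup\nolimits_s|Y^\emptyset_s|^2\big]\ge\sum_{j\ge4}3\cdot4^{-j}(2^{j-2}-j)^2=\infty .\qedhere
\]
\end{proof}

\end{document}
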